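# Consensus Control without Foresight: Optimal Online Topology Construction in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive methods for decentralized federated learning (DFL) choose links round by round, aiming to keep the consensus distance below a threshold at low communication cost. We determine how close such a method can come to the best schedule in hindsight. We give a deterministic online controller that selects links from pairwise distances and exceeds the threshold by a factor of at most $1+\varepsilon$. On every network and every sequence of local updates, it pays $O_\varepsilon(\log 2\Gamma)$ times the cost of the optimal clairvoyant schedule. Here $\Gamma$ is the cost of one full synchronization relative to the cheapest link. The result holds for any monotone subadditive cost and is independent of the model dimension and the data distributions. When cost is the number of link activations, we prove a matching lower bound: the optimal ratio is $\Theta(\log N)$ on every connected network of $N$ workers, even with randomization. By contrast, choosing the cheapest feasible topology in each round has an unbounded ratio.

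## I. Introduction

In decentralized federated learning (DFL), workers train on their own data and exchange models with peers instead of a server [2]. Local training pulls the models apart, and communication brings them together. As long as their spread, the *consensus distance*, stays small, training proceeds essentially as it would with a server [3].

Liao *et al.* [1] turned this observation into a control problem. In their method, FedHP, a coordinator monitors the distances between local models and builds a topology for every round. The objective is the total time, and the main constraint is a threshold on the consensus distance. FedHP treats each round greedily and has no guarantee relative to the optimum. Two features make such a guarantee difficult.

1) *Unknown future.* A disagreement may persist, or later updates may cancel it for free. Removing a temporary disagreement wastes communication and creates a new disagreement later.

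2) *High dimension and shared costs.* A link costs the same however large a correction it carries, and the links of one round may share their cost. The problem is therefore nonconvex, and its state consists of $N$ entire models.

Existing analyses bound the cost for the worst instance in a class [4]–[6], which can be far above what a particular training run needs. We instead compare a controller with the cheapest schedule for the updates that actually occur. To our knowledge, no bounded ratio was known for this problem on general networks. The contributions are as follows.

- We design a multiscale consensus controller (MCC). It keeps the consensus distance within $1+\varepsilon$ times the threshold and has competitive ratio $O_\varepsilon(\log 2\Gamma)$ for every monotone subadditive cost (Theorem 2). The local updates are arbitrary, so any data distributions and local updating frequencies are covered.
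- For unit link costs, we prove a lower bound of $\Omega(\log N)$ on every connected network and for every constant slack (Theorem 1). MCC is thus optimal up to a constant factor.
- We also treat the timing rule of [1] in its strictest form, where messages are whole models and each exchange waits for its slowest link. If a round's updates are no larger than the threshold, a variant of MCC is within a polylogarithmic factor of the best gossip schedule (Theorem 3).

Sec. II formulates the problem. Sec. III relates it to convergence and proves the lower bounds. Sec. IV presents the algorithm, and Sec. V proves its guarantees. Sec. VI discusses related work, and Sec. VII concludes.

## II. Preliminaries and Problem Formulation

### A. Network Model

The workers form a connected undirected graph $(\mathcal V,E)$ with $|\mathcal V|=N\ge2$. Activating a link set $F\subseteq E$ costs $c(F)$. We assume that $c$ is monotone and that
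$$c(\emptyset)=0,\qquad c(F)\ge1\ \text{ for }F\ne\emptyset,\qquad c(F\cup F')\le c(F)+c(F').$$
For link weights $\beta_e\ge 1$, examples are:

- the time of the slowest link, $\max_{e\in F}\beta_e$, as in [1];
- the time under shared bandwidth, $\max_i\sum_{e\in F,\,e\ni i}\beta_e$;
- the total traffic or energy, $\sum_{e\in F}\beta_e$.

Let $\Gamma$ be the least cost of a spanning tree.

A *field* $X=(X_1,\dots,X_N)$ assigns a vector in $\mathbb R^d$ to each worker. We use the inner product $\langle X,Y\rangle=\frac1N\sum_iX_i^\top Y_i$ and its norm $\|\cdot\|$. *Centering* a field subtracts the mean of its entries.

Let $\mathcal Z(F)$ be the space of fields that sum to zero on every component of $(\mathcal V,F)$. These are the net effects of transferring vectors along links of $F$, and $\mathcal Z(F)+\mathcal Z(F')\subseteq\mathcal Z(F\cup F')$. The orthogonal projection $\Pi_F$ onto $\mathcal Z(F)$ subtracts from each entry the mean of its component.

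### B. Model Training Process

All workers start from the same model. In round $h$, worker $i$ produces a local update $u_i^h$. Then a link set $F^h$ and a transfer $s^h\in\mathcal Z(F^h)$ are chosen, and
$$x^h=x^{h-1}+u^h-s^h. \tag{1}$$
This includes every doubly stochastic mixing step on $F^h$. Transfers never change the average model $\bar x^h$.

### C. Consensus Distance

Let $U^h$ be the centered version of $\sum_{r\le h}u^r$, and let $S^h=\sum_{r\le h}s^r$. The consensus distance is
$$D^h=\Big(\frac1N\sum_i\|x_i^h-\bar x^h\|_2^2\Big)^{1/2}=\|U^h-S^h\|. \tag{2}$$
This root-mean-square form is the one that enters the convergence bounds of [1], [3]. It dominates the mean distance used in the constraint of [1].

As in [1], a coordinator receives scalars and sends instructions at no charge, but handles no models. We assume that it can obtain the exact pairwise distances $\|a_i-a_j\|_2$ of a field $a$ held by the workers.

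### D. Problem Formulation

For a threshold $\delta>0$ and updates $u^1,\dots,u^H$, define
$$\mathrm{OPT}=\min\ \sum_{h=1}^Hc(F^h)\quad\text{s.t.}\quad s^h\in\mathcal Z(F^h),\quad D^h\le\delta\quad\text{for all }h. \tag{3}$$
This is the communication part of the problem in [1], without the requirement that each round's topology be connected. The minimizer knows all future updates.

An *online controller* chooses $(F^h,s^h)$ knowing only $u^1,\dots,u^h$. It has *slack* $C$ if it always ensures $D^h\le C\delta$. It has *ratio* $\rho$ if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every sequence.

A deterministic guarantee also applies when the updates depend on earlier decisions, as they do in training. OPT is then evaluated on the realized updates.

## III. Convergence and Cost Analysis

We first recall why (3) is the relevant problem. The argument is standard [3], and the following assumption is used only in Lemma 1.

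**Assumption 1.** Each local loss $f_i$ is $L$-smooth, and $f=\frac1N\sum_if_i\ge f^*$. Stochastic gradients are unbiased, conditionally independent, and have variance at most $\sigma^2$.

**Lemma 1.** *Let $u_i^h$ be $-\eta$ times the mean of $\tau_i$ stochastic gradients at $x_i^{h-1}$, where $\eta\le1/L$. Every controller with slack $C$ gives*
$$\frac1H\sum_{h=0}^{H-1}\mathbb E\|\nabla f(\bar x^h)\|_2^2\le\frac{2(f(\bar x^0)-f^*)}{\eta H}+\frac{\eta L\sigma^2}{N^2}\sum_i\frac1{\tau_i}+L^2C^2\delta^2 .$$

*Proof.* Put $g=\frac1N\sum_i\nabla f_i(x_i^h)$, so that $\|g-\nabla f(\bar x^h)\|_2\le LD^h$. Conditionally on the past, smoothness and $\eta L\le1$ give
$$\mathbb Ef(\bar x^{h+1})\le f(\bar x^h)-\frac\eta2\|\nabla f(\bar x^h)\|_2^2+\frac\eta2\|g-\nabla f(\bar x^h)\|_2^2+\frac{\eta^2L\sigma^2}{2N^2}\sum_i\frac1{\tau_i}.$$
Summing over $h$ proves the claim. ∎

Neither the topology nor the data heterogeneity appears in this bound. Both affect only the cost of meeting the threshold. The next lemma rules out three simple ways to keep that cost low.

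**Lemma 2.**

(a) *For every slack $C\ge1$, activating the cheapest feasible link set in each round has an unbounded ratio.*

(b) *A controller that selects links from values of the global consensus distance alone has ratio at least $N/2$ on the complete graph with $c(F)=|F|$.*

(c) *No deterministic controller with slack exactly $1$ has a bounded ratio.*

*Proof.* Take $d=1$ throughout.

(a) Use a three-worker path with $\beta_{12}=1$, $\beta_{23}=2$ and the slowest-link cost. The first update is parallel to $(1,1,-2)$ and has norm $C\delta$. Later updates alternate between $\pm(\delta,-\delta,0)$. In each later round the rule activates link $12$ and must cancel the new update exactly. It pays $H-1$, whereas one synchronization in round 1 shows $\mathrm{OPT}\le2$.

(b) Give two workers the updates $\pm A$, where $A>C\delta\sqrt N$. The global distance does not reveal the pair, and both of its members must be touched by an active link. So the links must touch all workers, while $\mathrm{OPT}=1$.

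(c) This is the bisection argument of online tracking [8]. For $N=2$ the constraint reads $|U-S|\le\delta$ with scalars $U,S$. The adversary maintains an interval, initially $[0,\delta]$. If the controller's $S$ is at most the midpoint, the adversary keeps the top quarter $[\alpha,\alpha']$ and presents $U=\alpha+\delta$. The other case is symmetric. The controller pays in every round, but one point of the last interval is feasible throughout. ∎

Even with slack and full knowledge of the past, a logarithmic loss is unavoidable.

**Theorem 1.** *Let $c(F)=|F|$ on any connected network, and let $C\ge1$. Put $n=\lfloor N/2\rfloor$ and $m=\lceil64C^2\rceil+1$. Every online controller with slack $C$, deterministic or randomized, has ratio at least $\lfloor\log_m n\rfloor/32$.*

*Proof.* Let $d=1$ and $k=\lfloor\log_mn\rfloor$, and assume $k\ge1$. Form $n$ pairs of consecutive workers in a depth-first order of a spanning tree. The tree paths joining the pairs have total length at most $2(N-1)\le4n$.

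A *load* $g$ on a pair gives its first worker the update $g$ and its second worker $-g$. The average model therefore stays fixed, and we take it to be zero. There are $2n$ rounds. For $1\le i\le n$ and $0\le\ell<k$, pair $i$ receives the load $\pm a_\ell$ in round $i+m^\ell$. The signs are independent and uniform, and
$$a_\ell^2=\frac{N\delta^2}{8km^\ell}.$$

*Offline cost.* In round $i$, transfer the sum of all future loads of pair $i$ along its path. Afterwards, if the next load of this pair has index $\ell$, both workers have magnitude at most $\sum_{j\ge\ell}a_j\le2a_\ell$. At most $m^\ell$ pairs are in that situation at any time. Hence
$$N(D^h)^2\le\sum_{\ell<k}8m^\ell a_\ell^2=N\delta^2,$$
and $\mathrm{OPT}\le4n$.

*Online cost.* Associate with $(i,\ell)$ the first worker of pair $i$ and the window of rounds $[i+m^\ell,i+m^{\ell+1})$. The windows of one worker are disjoint and end by round $2n$.

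Call a window *aligned* if the product of its load and the worker's preceding value is nonnegative. This has probability at least $1/2$, so the expected number of aligned windows is at least $nk/2$.

Suppose no active link touches the worker during an aligned window. Its magnitude is then at least $a_\ell$ throughout, so the window contributes at least $(m-1)\delta^2/(8k)$ to $\sum_h(D^h)^2$. This sum is at most $2nC^2\delta^2$. Thus at most $16nkC^2/(m-1)\le nk/4$ aligned windows are untouched.

In expectation, at least $nk/4$ windows are therefore touched. One link activation touches at most two windows, so the expected cost is at least $nk/8$. Some fixed choice of signs attains this bound. ∎

**Remark 1.** The offline schedule ends in exact consensus, and the online bound holds from any starting state. The instance can be repeated, so allowing an additive constant in the ratio does not help.

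## IV. Algorithm Design

MCC maintains a correction at each of several time scales. A slow scale averages many observations, has a large link budget, and acts rarely. A fast scale refines the correction of the scale above it with a small budget. It replaces its own previous refinement each time, which prevents cheap errors from accumulating into expensive ones.

Fix $\varepsilon\in(0,1]$. Let $R\ge2$ be the least integer with $18(1+\ln R)/R\le\varepsilon/2$, and set
$$M=128R^2,\qquad B_\ell=3M^{\ell+1},\qquad\gamma_j=\frac2{j+1},\qquad\nu=\frac1{8R}.$$
Let $K\ge0$ be the least integer with $B_K\ge\Gamma$.

### A. Link Selection from Pairwise Distances

The transfers affordable with budget $B$ form the set
$$\mathcal M_B=\bigcup_{c(F)\le B}\mathcal Z(F).$$
A nearest point of $\mathcal M_B$ to a centered field $a$ is $\mathrm{near}(a)=\Pi_Fa$, where $F$ maximizes
$$N\|\Pi_Fa\|^2=\sum_{\text{components }A\text{ of }(\mathcal V,F)}\ \frac1{|A|}\sum_{\{i,j\}\subseteq A}\|a_i-a_j\|_2^2 \tag{4}$$
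subject to $c(F)\le B$. Ties are broken by a fixed rule. Thus the coordinator connects distant workers, as [1] suggests, although the distances are those of an auxiliary field.

The workers compute $\Pi_Fa$ along a spanning forest of $F$, sending one vector in each direction per link. They need $a$ only up to a common offset, so centering requires no communication.

Since $\mathcal M_B$ is not convex, its nearest point does not satisfy the usual projection inequality. We recover an approximate inequality by combining a bounded number of nearest points, adapting the star and Q-aggregation estimators from statistics [11], [12]. Define
$$g_\alpha(\mu)=\max_{m\in\mathcal M_B}\big[2\langle a-\mu,m-\mu\rangle-\alpha\|m-\mu\|^2\big].$$
Completing the square shows that the maximum is attained at $m=\mathrm{near}(\mu+(a-\mu)/\alpha)$. Its value can be computed from the pairwise distances of this argument and of $a-\mu$. An *$\alpha$-step* replaces $\mu$ by $\mu+\frac\alpha2(m-\mu)$.

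**Algorithm 1: $\mathrm{Fit}_B(a)$**

1. Set $\mu\leftarrow\mu_0=\mathrm{near}(a)$.
2. Take one $(\nu/4)$-step.
3. While $g_\nu(\mu)>0$, take a $\nu$-step.
4. Return $\mu$.

**Lemma 3.** *Algorithm 1 uses at most $J=3+8\nu^{-2}\ln(20/\nu)$ nearest points. With $\xi=0$, its output satisfies*
$$\langle a-\mu,m-\mu\rangle\le\frac{\|m-\mu\|^2}{16R}+\xi\qquad\text{for all }m\in\mathcal M_B. \tag{5}$$

*Proof.* Inequality (5) is the stopping condition, so it remains to count steps. Let $G=\|a-\mu_0\|^2-\|a-\mu\|^2$, and let $G_1$ be its value after line 2. An $\alpha$-step increases $G$ by exactly
$$\frac\alpha2g_\alpha(\mu)+\frac{\alpha^2}4\|m-\mu\|^2. \tag{6}$$
Every executed step has $g_\alpha(\mu)\ge0$. For line 2 this holds because $\mu_0\in\mathcal M_B$. In particular, $g_{\nu/4}(\mu_0)\le8G_1/\nu$.

The current $\mu$ is the mean of a distribution on $\mathcal M_B$, and a step mixes in $m$ with weight $\alpha/2$. This raises the variance by at most $\frac\alpha2\|m-\mu\|^2$, which is at most $2/\alpha$ times (6). Thus $\mathrm{Var}\le8G_1/\nu+2G/\nu$ at all times after line 2.

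Averaging the inequality that defines $g_{\nu/4}(\mu_0)$ over this distribution gives
$$G=2\langle a-\mu_0,\mu-\mu_0\rangle-\|\mu-\mu_0\|^2\le g_{\nu/4}(\mu_0)+\frac\nu4\mathrm{Var}\le\frac{8G_1}\nu+2G_1+\frac G2 .$$
Hence $G\le20G_1/\nu$.

In a step of line 3 we have $\langle a-\mu,m-\mu\rangle>0$, so
$$\|a-\mu_0\|^2\le\|a-m\|^2\le\|a-\mu\|^2+\|m-\mu\|^2 .$$
This means $\|m-\mu\|^2\ge G$. By (6), the new value of $G$ strictly exceeds $(1+\nu^2/4)G$. If $G_1=0$, no such step is possible. Otherwise there are at most $\ln(20/\nu)/\ln(1+\nu^2/4)\le8\nu^{-2}\ln(20/\nu)$ of them. ∎

We keep the term $\xi$ in (5) for use in Sec. V-D.

### B. Algorithm Description

The clock of MCC counts *alarms*, which are violations of the relaxed threshold. A round may contain no alarm or several. Level $\ell\in\{0,\dots,K\}$ stores fields $p^\ell_1,\dots,p^\ell_R$ and their mean $P^\ell$. All start at zero, and $P^{K+1}=0$ throughout.

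**Algorithm 2: MCC in round $h$** (initially $t=0$)

1. While $\|U^h-P^0\|>(1+\varepsilon)\delta$:
   - Set $t\leftarrow t+1$ and $U_t\leftarrow U^h$.
   - For $\ell=K,\dots,0$ such that $M^\ell$ divides $t$:
     - Let $\bar U$ be the mean of $U_{t-M^\ell+1},\dots,U_t$.
     - For $j=R,\dots,1$, set
     $$p_j^\ell\leftarrow P^{\ell+1}+\mathrm{Fit}_{B_\ell}\big((1-\gamma_j)p_{j-1}^\ell+\gamma_j\bar U-P^{\ell+1}\big). \tag{7}$$
     - Set $P^\ell\leftarrow\frac1R\sum_jp_j^\ell$.
2. Set $S^h=P^0$.

Since $\gamma_1=1$, no field $p_0^\ell$ is needed. The descending order in $j$ means that (7) uses the old value of $p_{j-1}^\ell$. Each level thus runs $R$ staggered copies of online gradient descent [13], [14], each living for $R$ steps. With running sums for $\bar U$, a worker stores $O(R(K+1))$ vectors.

## V. Performance Analysis

We show that alarms cannot continue for long unless the optimal schedule also communicates.

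### A. A Reference Run

Fix an optimal schedule and the first $T$ alarms of MCC. For $1\le t\le T$, let $S_t$ be the schedule's cumulative transfer at the end of the round containing alarm $t$. Put $X_t=U_t-S_t$, so that $\|X_t\|\le\delta$. Outside $1\le t\le T$, set $U_t=S_t=X_t=0$.

Alongside each $p_j^\ell$, define a field updated at the same times by
$$q_j^\ell\leftarrow(1-\gamma_j)q_{j-1}^\ell+\gamma_j\bar S,$$
where $\bar S$ averages $S_t$ over the same block as $\bar U$. These fields start at zero. Put $Q^\ell=\frac1R\sum_jq_j^\ell$ and $Q^{K+1}=0$. The *comparator* of a call in (7) is the updated value of $q_j^\ell-Q^{\ell+1}$.

The *reference run* executes (7) on the sequence $(U_t)$ for all $t\ge1$, with one change. A call returns its comparator whenever $t>T$ or the comparator lies outside $\mathcal M_{B_\ell}$. Consequently, every call of this run satisfies (5) with $m$ equal to its comparator.

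Let $Z_t^\ell$ be the value of $P^\ell-Q^\ell$ in the reference run just before time $t$.

### B. Prediction Error

The key fact is that the errors of different levels do not add up.

**Lemma 4.** *If $\xi\le\varepsilon\delta^2/(4R(K+1))$, then $\sum_t\|X_t-Z_t^0\|^2\le(1+\varepsilon)\delta^2T$.*

*Proof.* For a sequence of fields, write $\|Y\|_\Sigma^2=\sum_{t\in\mathbb Z}\|Y_t\|^2$ and $(\Delta_nY)_t=Y_t-Y_{t-n}$. The level-$\ell$ blocks are the intervals $((k-1)M^\ell,kM^\ell]$. Let $E_\ell$ replace a sequence by its means on these blocks.

Put $V^\ell=Z^\ell-Z^{\ell+1}$. This sequence is constant on level-$\ell$ blocks. It has finite support, because calls after time $T$ return their comparators.

*Step 1: one call.* Fix $\ell$ and use the following notation:

- $\bar X_k$ is the mean of $X$ on block $k$;
- $z_k$ is the value of $Z^{\ell+1}$ on block $k+1$;
- $v_{k,j}$ is the output minus the comparator of call $j$ at time $kM^\ell$, and is zero for $k\le0$.

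After this call, $p_j^\ell-q_j^\ell=z_k+v_{k,j}$. On block $k+1$ we have $V^\ell=\frac1R\sum_jv_{k,j}$.

Let $w_j=(1-\gamma_j)/\gamma_j=(j-1)/2$. The input minus the output of the call equals
$$\gamma_j\big[\bar X_k-z_k-v_{k,j}-w_j(v_{k,j}-v_{k-1,j-1})-w_j(z_k-z_{k-1})\big].$$
By (5), its inner product with $v_{k,j}$ is at least $-\|v_{k,j}\|^2/(16R)-\xi$. Divide by $\gamma_j\ge1/R$, and use
$$w_j|\langle z_k-z_{k-1},v_{k,j}\rangle|\le\tfrac1{16}\|v_{k,j}\|^2+R^2\|z_k-z_{k-1}\|^2 .$$
This gives
$$\langle\bar X_k-z_k,v_{k,j}\rangle\ge\tfrac78\|v_{k,j}\|^2+w_j\langle v_{k,j}-v_{k-1,j-1},v_{k,j}\rangle-R^2\|z_k-z_{k-1}\|^2-R\xi. \tag{8}$$
The term $R\xi$ is needed only when $1\le kM^\ell\le T$, since otherwise $v_{k,j}=0$.

*Step 2: one level.* Fix $s\in\mathbb Z$. Abbreviate $v_j=v_{s+j,j}$ for $1\le j\le R$, and put $v_{R+1}=0$. Summation by parts gives the two identities
$$\sum_{j=1}^Rw_j\langle v_j-v_{j-1},v_j\rangle=\sum_{j=1}^R\frac j4\|v_{j+1}-v_j\|^2-\frac14\sum_{j=1}^R\|v_j\|^2,$$
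$$\sum_{j=1}^R\langle\bar X_{s+j+1}-\bar X_{s+j},v_j\rangle=-\sum_{j=1}^R\langle\bar X_{s+j+1}-\bar X_{s+1},v_{j+1}-v_j\rangle .$$
Completing squares, the sum of their right sides is at least
$$-\frac14\sum_{j=1}^R\|v_j\|^2-\sum_{j=1}^R\frac1j\|\bar X_{s+j+1}-\bar X_{s+1}\|^2 . \tag{9}$$
Add $\langle\bar X_{k+1}-\bar X_k,v_{k,j}\rangle$ to both sides of (8). Sum along the diagonal $k=s+j$ using (9), then sum over $s$ and multiply by $M^\ell/R$. By convexity of the squared norm,
$$\sum_t\langle X_t-Z_t^{\ell+1},V_t^\ell\rangle\ge\tfrac58\|V^\ell\|_\Sigma^2-e_\ell,$$
where
$$e_\ell=R^2\|\Delta_{M^\ell}Z^{\ell+1}\|_\Sigma^2+\frac1R\sum_{j=1}^R\frac1j\|\Delta_{jM^\ell}E_\ell X\|_\Sigma^2+R\xi T .$$
Since $Z^\ell=Z^{\ell+1}+V^\ell$, it follows that
$$\|X-Z^\ell\|_\Sigma^2\le\|X-Z^{\ell+1}\|_\Sigma^2-\tfrac14\|V^\ell\|_\Sigma^2+2e_\ell. \tag{10}$$

*Step 3: all levels.* If $Y$ is constant on level-$i$ blocks, then
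$$\|\Delta_nY\|_\Sigma\le2\min\{1,\sqrt{n/M^i}\}\,\|Y\|_\Sigma . \tag{11}$$
Indeed, for $n\le M^i$ the difference vanishes outside the first $n$ positions of each block.

Apply (11) to each term of $Z^{\ell+1}=\sum_{i>\ell}V^i$:
$$\|\Delta_{M^\ell}Z^{\ell+1}\|_\Sigma\le2\sum_{i>\ell}M^{(\ell-i)/2}\|V^i\|_\Sigma .$$
The coefficients depend only on $i-\ell$ and sum to at most $4/\sqrt M$. Young's convolution inequality yields
$$\sum_\ell\|\Delta_{M^\ell}Z^{\ell+1}\|_\Sigma^2\le\frac{16}M\sum_i\|V^i\|_\Sigma^2. \tag{12}$$

Next let $Y^i=E_iX-E_{i+1}X$ for $i<K$, and let $Y^K=E_KX$. These sequences are orthogonal and sum to $X$. Each $Y^i$ is constant on level-$i$ blocks, and $E_\ell X=\sum_{i\ge\ell}Y^i$. For $j\le R$, (11) gives
$$\|\Delta_{jM^\ell}E_\ell X\|_\Sigma\le2\|Y^\ell\|_\Sigma+2\sqrt R\sum_{i>\ell}M^{(\ell-i)/2}\|Y^i\|_\Sigma .$$
These coefficients sum to at most $2+4\sqrt{R/M}\le3$. Hence
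$$\sum_\ell\|\Delta_{jM^\ell}E_\ell X\|_\Sigma^2\le9\|X\|_\Sigma^2. \tag{13}$$

Finally, sum (10) over $\ell$, using $Z^{K+1}=0$. Since $32R^2/M=1/4$, the negative terms in (10) absorb the contribution of (12). By (13),
$$\|X-Z^0\|_\Sigma^2\le\Big(1+\frac{18(1+\ln R)}R\Big)\|X\|_\Sigma^2+2R(K+1)\xi T .$$
The lemma follows from $\|X\|_\Sigma^2\le\delta^2T$ and the choice of $R$. ∎

### C. Competitive Ratio

**Lemma 5.** *Under the condition of Lemma 4, the number of alarms is at most $2R\cdot\mathrm{OPT}/\varepsilon$.*

*Proof.* Let $c_t$ be the cost the optimal schedule pays in passing from $S_{t-1}$ to $S_t$, with $c_t=0$ for $t\le0$. Then $\sum_{t\le T}c_t\le\mathrm{OPT}$. Call alarm $t$ *quiet* if
$$\sum_{t-n<s\le t}c_s<\frac nR\qquad\text{for every integer }n\ge1. \tag{14}$$

At most $R\cdot\mathrm{OPT}$ alarms are not quiet. To see this, take the last such alarm and an interval $(t-n,t]$ violating (14), and repeat to the left of that interval. The resulting intervals are disjoint and cover all alarms that are not quiet. Their total length is at most $R\cdot\mathrm{OPT}$.

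Fix a quiet alarm $t$. We claim that the real and reference runs have the same $P^0$ just before it. Consider all calls on which this value depends. A chain of dependencies contains at most $R$ calls of each level, because $\gamma_1=1$. Therefore the relevant level-$\ell$ calls occur at times at least
$$t-R(1+M+\dots+M^\ell)\ge t-2RM^\ell .$$

For $\ell<K$, the comparator of such a call is a difference of two convex combinations of the fields $S_s$ with $t-3RM^{\ell+1}\le s\le t$. It lies in $\mathcal Z(F)$, where $F$ is the union of the optimal schedule's link sets in that period. Subadditivity and (14) give $c(F)<3M^{\ell+1}=B_\ell$. For $\ell=K$, the set $\mathcal M_{B_K}$ contains every centered field. Hence no relevant call was changed, which proves the claim.

Taking $n=R$ in (14) gives a total cost below $1$, so $S_{t-R}=\dots=S_t$. Thus $Q^0=S_t$ just before time $t$. Since an alarm occurred,
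$$\|X_t-Z_t^0\|=\|U_t-P^0\|>(1+\varepsilon)\delta .$$
Lemma 4 now gives $(T-R\cdot\mathrm{OPT})(1+\varepsilon)^2\le(1+\varepsilon)T$, and so $T\le2R\cdot\mathrm{OPT}/\varepsilon$. This holds for every finite prefix of the alarms. ∎

**Theorem 2.** *For every connected network, every monotone subadditive cost and every $\varepsilon\in(0,1]$, MCC has slack $1+\varepsilon$ and ratio $O(\varepsilon^{-8}\log2\Gamma)$. The hidden constant is absolute.*

*Proof.* OPT is finite, since synchronizing in every round is feasible. By Lemma 5 the loop in Algorithm 2 terminates, and its exit condition gives the slack.

Level $\ell$ is updated at most $T/M^\ell$ times. Each update uses at most $RJ$ link sets of cost at most $B_\ell$. The total is at most $3(K+1)RJM\cdot T$.

It remains to check that the transfers have the form (1). We have $P^0=\sum_\ell(P^\ell-P^{\ell+1})$. The $\ell$-th summand is the mean of the latest outputs at level $\ell$, so it lies in $\mathcal Z(F)$ for the union $F$ of the link sets used in that update. Replacing it is a transfer over the old and new link sets together. Activating the old sets again at most doubles the cost.

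By Lemma 5, the ratio is $O((K+1)R^2JM/\varepsilon)$. Substituting $R=O(\varepsilon^{-1}\log(2/\varepsilon))$, $J=O(R^2\log R)$, $M=O(R^2)$ and $K+1=O(\log2\Gamma)$ proves the theorem. ∎

For unit link costs $\Gamma=N-1$, so Theorems 1 and 2 match.

**Corollary 1.** *Fix any slack $C>1$. On every connected network with $c(F)=|F|$, the optimal ratio is $\Theta(\log N)$ for both deterministic and randomized controllers. The constants depend only on $C$.*

**Remark 2.** The proof uses the threshold only at alarms. If the threshold varies among $k$ values, one can run a copy of MCC for each value and use it in the corresponding rounds. Switching between stored corrections needs no messages, so the bound on actual communication grows by a factor of at most $k$.

### D. Exchanges of Whole Models

For additive costs, averaging along a forest costs at most $c(F)$. For the two time costs in Sec. II-A, it takes time $O(c(F))$ if vectors can be cut into $N$ pieces and pipelined. We now drop pipelining for the cost used in [1].

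An *exchange* sends one whole vector in each direction over a set of links. It takes the time of its slowest link, where $1\le\beta_e\le\beta_{\max}$. A *gossip schedule* applies finitely many symmetric doubly stochastic matrices in each round, each by one exchange. Let $\mathrm{OPT}_g$ be the least time of a clairvoyant gossip schedule with $D^h\le\delta$ in all rounds.

**Theorem 3.** *Suppose every centered update has norm at most $\delta$. There is an online controller with slack $1+\varepsilon$ whose exchanges take total time $O_\varepsilon(\log^{7/2}(2N\beta_{\max}))\cdot\mathrm{OPT}_g$.*

*Proof.* Run Algorithm 2 with $\Gamma=2N\beta_{\max}$ and a different Fit. At level $K$, Fit returns its input, which takes at most $2N$ exchanges on a spanning tree, and $\mathcal M_{B_K}$ consists of all centered fields. At lower levels, redefine
$$\mathcal M_B=\Big\{\sum_j(I-W_j)y_j:\ \|y_j\|\le2\delta,\ \text{the gossip matrices }W_j\text{ have total time at most }B\Big\}.$$
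The centered state of the optimal gossip schedule has norm at most $2\delta$ before each exchange. A difference of two convex combinations of its cumulative transfers weights each exchange by a number in $[-1,1]$. Hence the relevant comparators at quiet alarms lie in the new sets. Lemmas 4 and 5 therefore apply once Fit satisfies (5).

*Choice of weights.* Let $\mathcal Q$ be the compact convex set of matrices
$$\mathbf Q=\sum_{0\le b\le\log_2B}(B/2^b)^2\,\mathbf L_b,$$
where $\mathbf L_b$ is a Laplacian with weighted degrees at most $1$, supported on links with $\beta_e<2^{b+1}$. Set $\lambda=12R(K+1)/\varepsilon$.

The coordinator chooses $\hat{\mathbf Q}\in\mathcal Q$ to minimize $\langle a,(I+\lambda\mathbf Q)^{-1}a\rangle$. This convex program depends only on the pairwise distances of $a$. Put
$$r=(I+\lambda\hat{\mathbf Q})^{-1}a,\qquad\hat\mu=a-r=\lambda\hat{\mathbf Q}r,\qquad\omega^2=\langle r,\hat{\mathbf Q}r\rangle .$$
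First-order optimality gives $\langle r,\mathbf Qr\rangle\le\omega^2$ for all $\mathbf Q\in\mathcal Q$.

Take $m\in\mathcal M_B$. Suppose it uses $n_b$ matrices with time in $[2^b,2^{b+1})$, and let $\mathbf L_b$ be the mean of their Laplacians $I-W_j$. Using $(I-W_j)^2\preceq2(I-W_j)$, concavity of the square root, and $\sum_bn_b2^b\le B$,
$$\langle r,m\rangle\le\sqrt8\,\delta\sum_bn_b\langle r,\mathbf L_br\rangle^{1/2}\le\sqrt8\,\delta\omega .$$
Therefore
$$\langle a-\hat\mu,m-\hat\mu\rangle\le\sqrt8\,\delta\omega-\lambda\omega^2\le2\delta^2/\lambda. \tag{15}$$

*Required accuracy.* Let $A=4\Gamma+4^{R(K+1)}$. If $\|a\|>A\delta$, Fit returns zero. Otherwise it returns a centered $\mu$ with $\|\mu-\hat\mu\|\le\delta/(4A\lambda)$. The norms of $r$, $\hat\mu$ and $m$ are then at most $A\delta$, so (15) gives
$$\langle a-\mu,m-\mu\rangle\le\xi:=3\delta^2/\lambda. \tag{16}$$
This implies (5) with the value of $\xi$ allowed in Lemma 4.

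The cutoff never affects an unchanged call of the reference run. We show this by induction on the dependency depth, which is at most $R(K+1)$. Suppose the errors $p-q$ of all calls on which a given call depends have norm at most $\Omega$, where $\Omega\ge\delta$. Then its input $a$ and comparator $m$ satisfy $\|a-m\|\le2\Omega$.

For an unchanged call below level $K$, this gives $\|a\|\le4\Gamma\delta+2\Omega\le A\delta$. Then (16) yields $\|\mu-m\|\le\|a-m\|+\sqrt\xi\le3\Omega$. The same bound is immediate for changed calls and for level $K$. The new error is thus at most $4\Omega$, and errors at depth $n$ are at most $4^n\delta$.

*Computation by exchanges.* Write $\lambda\hat{\mathbf Q}=\sum_b\mathbf A_b\mathbf A_b^\top$, where $\mathbf A_b$ is the scaled incidence matrix of the $b$-th Laplacian. Consider
$$\Phi(\phi)=\tfrac12\Big\|a-\sum_b\mathbf A_b\phi_b\Big\|^2+\tfrac12\sum_b\|\phi_b\|^2,$$
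where the squared norms of the link variables $\phi_b$ also carry the factor $1/N$. This quadratic is $1$-strongly convex and satisfies $\Phi(\phi)-\min\Phi\ge\frac12\|\sum_b\mathbf A_b\phi_b-\hat\mu\|^2$. Its gradient in block $b$ is $\Lambda_b$-Lipschitz with $\Lambda_b=3\lambda(B/2^b)^2$.

We use accelerated block coordinate descent [15], [16], sampling block $b$ with probability proportional to $\sqrt{\Lambda_b}$. After $k$ steps, its expected objective gap is at most $2(\sum_b\sqrt{\Lambda_b})^2\|\phi^0-\phi^*\|^2/k^2$. A step needs one block gradient and linear combinations of iterates. With link variables stored at both endpoints, this is one exchange of time at most $2^{b+1}$.

Restarting every $\lceil3\sum_b\sqrt{\Lambda_b}\rceil$ steps halves the expected gap, in expected time $O(B\sqrt\lambda\log\Gamma)$. Starting from zero, $O(\log(A\lambda))=O_\varepsilon(\log\Gamma)$ halvings suffice. By Markov's inequality, some block sequence has both final gap and time at most three times their expectations. The coordinator fixes such a sequence, which it can recognize from the pairwise distances of $a$.

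Each call therefore takes time $O_\varepsilon(B_\ell\log^{5/2}\Gamma)$. Discarding old corrections needs no exchange. Summing over the at most $RT/M^\ell$ calls of each level and applying Lemma 5 completes the proof. ∎

## VI. Related Work

Kong *et al.* [3] identified the consensus distance below which decentralized training matches centralized training. Kamp *et al.* [7] triggered averaging by a divergence threshold. MATCHA [17], CoCo [18] and FedHP [1] choose topologies under resource constraints, while [19], [20] adapt them to the data. Ren *et al.* [21] allocate a communication budget so as to minimize a convergence bound. Worst-case time complexities that are optimal or nearly so are known for networks with heterogeneous delays [5] and bandwidths [6]. These works evaluate a schedule by a convergence bound or by experiment. Theorems 2 and 3 compare it with the cheapest feasible schedule on each sequence of updates.

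The closest competitive analysis we know is the online tracking problem of Yi and Zhang [8]. It has one sender and one receiver, and corresponds to our case of a single link. Convex body chasing [9], [10] allows general convex constraints, but it charges a norm for movement, and its ratio grows polynomially with the dimension. Our movement cost is combinatorial, and our ratio is free of the dimension.

The ideas behind Lemma 3 come from statistical aggregation [11], [12]. Decreasing step sizes and restarted learners come from online learning [13], [14]. The multiscale decomposition in Lemma 4 and the covering argument in Lemma 5 are classical tools of harmonic analysis. Our contribution is to combine them so that each level pays a constant multiple of OPT, while all levels together lose only a factor $1+\varepsilon$ in consensus distance.

## VII. Conclusion

Online topology construction from pairwise distances can come within a logarithmic factor of the clairvoyant optimum. For unit link costs, this factor is the best possible on every connected network. The results support the use of pairwise distances in [1], and they show that optimizing each round in isolation is insufficient.

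The guarantees have limits. The constants are large, exact distances are assumed, and we give no efficient method for (4) under a general cost. Local updating frequencies are taken as given, and OPT is evaluated on the realized updates, not on those that another schedule would have induced. We do not claim that the ratios for the slowest-link cost are tight.
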